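\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tU}{\widetilde{\mathcal U}}
\newcommand{\tL}{\widetilde{\mathcal L}}

\title{Gaussian restricted isometry constants in extreme asymptotics:\\
a short proof using one random direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricted isometry constants (RICs) record the extreme eigenvalues of the Gram
matrices formed from $k$ columns of an $n\times N$ matrix. Bah and Tanner
bounded the RICs of Gaussian matrices by explicit formulae in three regimes:
a) $k/n$ small, b) $n/N$ small, and c) both small, with $k\log(N/n)/n$ fixed.
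We derive all six of their bounds, with the same constants and without their
slack $\epsilon$, from one finite-dimensional inequality. The inequality is
proved by testing each submatrix on a random unit vector. It needs only the
$\chi^2$ moment generating function and the area of a spherical cap, and no
eigenvalue density, net or Gaussian comparison theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Recovery guarantees in compressed sensing commonly assume that the measurement
matrix nearly preserves the length of every sparse vector \cite{CT}. Let
$\Sigma_k$ be the set of unit vectors in $\mathbb R^N$ with at most $k$ nonzero
entries. The lower and upper restricted isometry constants (RICs) of an
$n\times N$ matrix $A$ are
\[
L:=1-\min_{z\in\Sigma_k}\|Az\|^2
\qquad\text{and}\qquad
U:=\max_{z\in\Sigma_k}\|Az\|^2-1,
\]
where $\|\cdot\|$ is the Euclidean norm. Throughout, $A$ has independent
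$\mathcal N(0,1/n)$ entries.

Blanchard, Cartis and Tanner \cite{BCT} bounded $L$ and $U$ by implicitly
defined functions of $\delta=\lim n/N$ and $\rho=\lim k/n$. They applied a
union bound to Edelman's estimates \cite{Edelman}, which come from the joint
eigenvalue density of a Wishart matrix; see \cite{BT10} for a refinement. Bah
and Tanner \cite{BT} started from these results and, through six separate
chains of inequalities, obtained the explicit formulae in Theorems
\ref{thm:rho}--\ref{thm:gamma} below.

Other approaches to RIC bounds use nets \cite{BDDW}, Gaussian comparison
theorems \cite{LXG,Stojnic}, or deviation inequalities for singular values
\cite{CT,DDC}. The last of these is quick once the Davidson--Szarek inequality
is granted, but it gives worse constants than \cite{BT}, as noted in
\cite[Section 2.3.2]{DDC}. In the setting of Theorem \ref{thm:gamma}, for
example, its leading term is too large by a factor $\sqrt2$. We know of no
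earlier proof of all three theorems besides that of \cite{BT}.

Here we prove them from first principles. Lemma \ref{lem:main} bounds the tails
of both RICs by one elementary function, and each theorem follows by
substituting its formula into that function. The idea of estimating an extreme
eigenvalue with a random unit vector is due to earlier authors. Dixon
\cite{Dixon} used it for fixed matrices. The closest argument is that of
Sankar, Spielman and Teng \cite[Lemma 3.2 and Theorem 3.3]{SST}, who combined
it with the distance from one row to the span of the others to bound the least
singular value of a square matrix. Those works use the typical overlap, of
order $k^{-1/2}$, between the random vector and the extreme eigenvector. We ask
for an overlap close to one. This event is exponentially rare, and its
probability together with the union bound produces the quantity
\[
\Lambda:=\log\frac1{\delta^2\rho^3}
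\]
on which all of the formulae depend.

We say that a bound holds \emph{with overwhelming probability at
$(\delta,\rho)$} if its failure probability decays exponentially in $n$, and
hence in $k$, whenever $n\to\infty$ with $n/N\to\delta$ and $k/n\to\rho$. The
first theorem gives the rate at which the RICs vanish with $\rho$.

\begin{theorem}[Small $\rho$; {\cite[Theorem 2]{BT}}]\label{thm:rho}
Fix $c>6$ and let
\[
\tU^\rho=\tL^\rho:=\sqrt{2\rho\Lambda+c\rho}.
\]
For each $\delta\in(0,1)$ there is $\rho_0>0$ such that, for all
$\rho\in(0,\rho_0)$, we have $U<\tU^\rho$ and $L<\tL^\rho$ with overwhelming
probability at $(\delta,\rho)$.
\end{theorem}

When $\rho$ is fixed and $\delta$ decreases, $U$ grows at most logarithmically
in $1/\delta$, and $1-L$ stays above a power of $\delta$.

\begin{theorem}[Small $\delta$; {\cite[Theorem 3]{BT}}]\label{thm:delta}
Fix $c>1$ and let
\begin{align*}
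\tU^\delta&:=\rho\Lambda+(1+\rho)\log(c\Lambda)+3\rho,\\
\tL^\delta&:=1-\exp\Bigl(-\frac{3\rho+c}{1-\rho}\Bigr)
(\delta^2\rho^3)^{\frac{\rho}{1-\rho}}.
\end{align*}
For each $\rho\in(0,1)$ there is $\delta_0>0$ such that, for all
$\delta\in(0,\delta_0)$, we have $U<\tU^\delta$ and $L<\tL^\delta$ with
overwhelming probability at $(\delta,\rho)$.
\end{theorem}

The third theorem concerns $n\sim\gamma k\log(N/n)$ measurements, the scaling
that keeps the RICs bounded as $\delta\to0$.

\begin{theorem}[Small $\delta$ with $\rho=(\gamma\log(1/\delta))^{-1}$;
{\cite[Theorem 4]{BT}}]\label{thm:gamma}
Fix $c_u>1/3$, $c_l<1/3$ and
\[
\gamma>\gamma_0:=\max\bigl\{4,\ (12c_u-4)^{-2},\ (4-12c_l)^{-2}\bigr\}.
\]
Put $\rho=\rho_\gamma(\delta):=(\gamma\log(1/\delta))^{-1}$ and
$x:=2\rho\Lambda+6\rho$, and let
\[
\tU^\gamma:=\sqrt x+c_ux,\qquad \tL^\gamma:=\sqrt x-c_lx .
\]
There is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$, we have
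$U<\tU^\gamma$ and $L<\tL^\gamma$ with overwhelming probability at
$(\delta,\rho_\gamma(\delta))$.
\end{theorem}

Along this path
\begin{equation}\label{eq:x}
x=\frac4\gamma+6\rho\log\frac e\rho\longrightarrow\frac4\gamma
\qquad(\delta\to0),
\end{equation}
so the two bounds tend to $2/\sqrt\gamma+4c_u/\gamma$ and
$2/\sqrt\gamma-4c_l/\gamma$. This is \cite[Corollary 5]{BT}.

Section \ref{sec:accuracy} examines the accuracy of the formulae. Section
\ref{sec:proofs} contains the whole proof of Theorems
\ref{thm:rho}--\ref{thm:gamma}, and takes only Definition \ref{def:F} from
Section \ref{sec:accuracy}.

\subsection{Relation to the original statements}

Each bound in \cite{BT} is enlarged by a factor $1+\epsilon$ or a summand
$\epsilon$, so it follows from the corresponding bound above. The additional
hypothesis $(\log n)/k\to0$ of \cite[Theorem 2]{BT} is automatic when
$k/n\to\rho>0$.

The statement of Theorem 4 in the arXiv version of \cite{BT} has two misprints,
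and in both cases we follow the proof given there. It has
$\rho_\gamma(\delta_0)$ for $\rho_\gamma(\delta)$ as the limit of $k/n$. It
also has $c_l(\rho\Lambda+6\rho)$ for $c_lx$ in $\tL^\gamma$. The latter variant
follows from Theorem \ref{thm:gamma} too, applied with $\max\{c_l,0\}$ in place
of $c_l$.

That statement says of $\gamma_0$ only that it is at least $4$. Its proof names
the value $4$, but also requires $x\le(3c_u-1)^2/36$ and, for $c_l\ge0$,
$x\le(1-3c_l)^2/36$. By \eqref{eq:x} these force $\gamma>144(3c_u-1)^{-2}$ and
$\gamma>144(1-3c_l)^{-2}$. Our range of $\gamma$ therefore contains the range
covered by that proof. Section \ref{sec:true} shows that $\gamma_0$ must depend
on $c_u$ and $c_l$: with any absolute constant in its place the theorem is
false.

\section{Accuracy of the bounds}\label{sec:accuracy}

One exponent governs both RICs in all three regimes.

\begin{definition}\label{def:F}
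For $\lambda>0$ and $\delta,\rho\in(0,1)$ let
\[
\phi(\lambda):=\lambda-1-\log\lambda,\qquad
F(\lambda)=F(\lambda;\delta,\rho):=
\phi(\lambda)-\rho\bigl(\Lambda+3+|\log\lambda|\bigr).
\]
\end{definition}

We compare the resulting bounds first with those of \cite{BCT} and then with
the RICs themselves.

\subsection{Comparison with the implicit bounds}

The bounds of \cite{BCT} on $1+U$ and $1-L$ are zeros in $\lambda$ of
\begin{align*}
2\Psi_{\max}&=(1+\rho)\log\lambda+1+\rho-\rho\log\rho-\lambda
+2H(\delta\rho)/\delta,\\
2\Psi_{\min}&=(1-\rho)\log\lambda+1-\rho+\rho\log\rho-\lambda
+2H(\rho)+2H(\delta\rho)/\delta,
\end{align*}
where $H(p)=-p\log p-(1-p)\log(1-p)$. Since $0\le p\log(e/p)-H(p)\le p^2$,
\begin{align*}
F&\le-2\Psi_{\max}\le F+2\delta\rho^2 &&(\lambda>1),\\
F&\le-2\Psi_{\min}\le F+2(1+\delta)\rho^2 &&(\lambda<1).
\end{align*}
Section \ref{sec:proofs} evaluates $F$ at each formula, exactly or
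asymptotically, so it also shows when the exponents $\Psi$ become positive in
the respective limits. By \eqref{eq:Frho}--\eqref{eq:fprime}, this happens for
$c<6$ in Theorem \ref{thm:rho}, for $0<c<\rho$ in the upper bound and
$c<1-2\rho^2$ in the lower bound of Theorem \ref{thm:delta}, and for
$c_u=c_l=1/3$ in Theorem \ref{thm:gamma}. This is the sense in which the
formulae are called tight in \cite{BT}.

\subsection{Comparison with the true RICs in Theorem \ref{thm:gamma}}
\label{sec:true}

Along $\rho=\rho_\gamma(\delta)$ we have $F(\lambda)\to\phi(\lambda)-2/\gamma$
as $\delta\to0$. The following converse to Lemma \ref{lem:main}, proved in the
appendix, shows that the two roots of $\phi(\lambda)=2/\gamma$ are the true
limits of $1+U$ and $1-L$. For fixed $k$ and $n$ proportional to $\log N$, the
corresponding equation for the limit of $1+U$ was found by Dong, Jiang, Pham
and Yao \cite[Corollary 1]{DJPY}.

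\begin{proposition}\label{prop:converse}
Fix $\gamma>0$ and $\lambda\ne1$ with $\phi(\lambda)<2/\gamma$. For all
sufficiently small $\delta$, with overwhelming probability at
$(\delta,\rho_\gamma(\delta))$, we have $1+U>\lambda$ if $\lambda>1$, and
$1-L<\lambda$ if $\lambda<1$.
\end{proposition}

Fix any $\gamma>4$ and put $s=2/\sqrt\gamma$. At $c=1/3$ the derivative
\eqref{eq:fprime} has the sign of $-y$, so $\phi(1\pm s+s^2/3)<2/\gamma$. By
continuity and Proposition \ref{prop:converse}, if $c_u$ and $c_l$ are close
enough to $1/3$, there is $\epsilon>0$ such that $U>\tU^\gamma+\epsilon$ and
$L>\tL^\gamma+\epsilon$ with overwhelming probability for all small $\delta$.
Thus $\gamma_0$ must tend to infinity as either constant tends to $1/3$.

\section{Proofs of Theorems \ref{thm:rho}--\ref{thm:gamma}}\label{sec:proofs}

We use two elementary estimates. First, if $nX$ has the $\chi^2_m$ distribution
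and $t>0$, then $\E e^{n(1-1/t)X/2}=t^{m/2}$. Markov's inequality gives
\begin{equation}\label{eq:chi}
t^{m/2}e^{n(1-t)/2}\ \ge\
\begin{cases}
\Prob(X\ge t)&\text{if } t\ge1,\\
\Prob(X\le t)&\text{if } t\le1.
\end{cases}
\end{equation}
Second, let $u$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and
let $v$ be a fixed unit vector. The angle $\theta\in[0,\pi/2]$ between $u$ and
the line through $v$ has density proportional to $\sin^{k-2}\theta$. The
normalising integral is at most $\pi/2<2$, so the density is at least
$\frac12\sin^{k-1}\theta\cos\theta$. Integrating over $\sin^2\theta\le\eta$
gives
\begin{equation}\label{eq:cap}
\Prob\bigl(\langle u,v\rangle^2\ge1-\eta\bigr)\ge\frac{\eta^{k/2}}{2k}
\qquad(0<\eta<1).
\end{equation}

\begin{lemma}\label{lem:main}
Let $2\le k<n<N$, $\delta=n/N$ and $\rho=k/n$. Then
\[
2k\,e^{-nF(\lambda;\delta,\rho)/2}\ \ge\
\begin{cases}
\Prob(1+U\ge\lambda)&\text{if }\lambda>1,\\
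\Prob(1-L\le\lambda)&\text{if }0<\lambda<1.
\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume $|\lambda-1|>\rho$. Otherwise
$\phi(\lambda)\le(\lambda-1)\log\lambda\le\rho|\log\lambda|$, so $F<0$ and
there is nothing to prove. Let $B$ consist of $k$ fixed columns of $A$, and let
$\lambda_{\max}$ and $\lambda_{\min}$ be the extreme eigenvalues of $B^TB$. Let
$u$ be a uniform unit vector in $\mathbb R^k$, independent of $B$.

\emph{The case $\lambda>1+\rho$.} Put $X=\|Bu\|^2$, so that $nX\sim\chi_n^2$.
If $v$ is a unit eigenvector for $\lambda_{\max}$, then
\[
X\ge\lambda_{\max}\langle u,v\rangle^2 .
\]
Apply \eqref{eq:cap} with $\eta=\rho/\lambda$, conditionally on $B$, and then
\eqref{eq:chi} with $t=\lambda-\rho\in(1,\lambda)$:
\begin{equation}\label{eq:max}
\frac{(\rho/\lambda)^{k/2}}{2k}\Prob(\lambda_{\max}\ge\lambda)
\le\Prob(X\ge t)
\le e^{k/2}\lambda^{n/2}e^{n(1-\lambda)/2}.
\end{equation}

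\emph{The case $\lambda<1-\rho$.} Let $Y$ be the squared distance from $Bu$ to
the subspace $B(u^\perp)$. Given $u$, this subspace is independent of the
Gaussian vector $Bu$ and almost surely has dimension $k-1$. Hence
$nY\sim\chi^2_{n-k+1}$. If $v$ is a unit eigenvector for $\lambda_{\min}$, then
$v/\langle u,v\rangle$ lies in $u+u^\perp$, so
\[
Y\le\lambda_{\min}/\langle u,v\rangle^2 .
\]
Apply \eqref{eq:cap} with $\eta=\rho$, conditionally on $B$, and then
\eqref{eq:chi} with $t=\lambda/(1-\rho)\in(\lambda,1)$:
\begin{equation}\label{eq:min}
\frac{\rho^{k/2}}{2k}\Prob(\lambda_{\min}\le\lambda)
\le\Prob(Y\le t)
\le t^{(n-k)/2}e^{n(1-\lambda)/2}
\le e^{k/2}\lambda^{(n-k)/2}e^{n(1-\lambda)/2}.
\end{equation}
The last step uses $(1-\rho)^{-(n-k)}=(1+\frac k{n-k})^{n-k}\le e^k$.

By \eqref{eq:max} and \eqref{eq:min}, in either case the probability for one
submatrix is at most
\[
2k\,(e/\rho)^{k/2}\,e^{k|\log\lambda|/2}\,e^{-n\phi(\lambda)/2}.
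\]
There are $\binom Nk\le(e/(\delta\rho))^k$ submatrices, and
$(e/(\delta\rho))^k(e/\rho)^{k/2}=e^{k(\Lambda+3)/2}$. The union bound
completes the proof.
\end{proof}

Since $F$ is continuous, the probability in Lemma \ref{lem:main} decays
exponentially in $n$ whenever $n/N\to\delta$, $k/n\to\rho$ and
$F(\lambda;\delta,\rho)>0$. It remains to check that $F$ is positive at
$\lambda=1+\tU$ and at $\lambda=1-\tL$.

\subsection{Theorem \ref{thm:rho}}

\begin{proof}
Put $s=\sqrt{2\rho\Lambda+c\rho}$ and let $\rho\to0$ with $\delta$ fixed. Then
$s^2=O(\rho\log(1/\rho))$, so $s\to0$ and $s^3=o(\rho)$. Since
$\phi(1\pm s)=s^2/2+O(s^3)$,
\begin{equation}\label{eq:Frho}
F(1\pm s)=\frac{s^2}2-\rho(\Lambda+3)+O(s^3+\rho s)
=\frac{c-6}{2}\,\rho+o(\rho).
\end{equation}
This is positive for small $\rho$, which proves both bounds.
\end{proof}

\subsection{Theorem \ref{thm:delta}}

\begin{proof}
\emph{The upper bound.} Put $\lambda=1+\tU^\delta$ and let $\delta\to0$ with
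$\rho$ fixed. Then $\Lambda\to\infty$ and $\lambda/\Lambda\to\rho$. In
particular $\lambda>1$ eventually, and
\begin{equation}\label{eq:FdeltaU}
F(\lambda)=(1+\rho)\log\frac{c\Lambda}{\lambda}
\longrightarrow(1+\rho)\log\frac c\rho>0 .
\end{equation}

\emph{The lower bound.} Put $\lambda=1-\tL^\delta\in(0,1)$. By definition
$(1-\rho)|\log\lambda|=\rho(\Lambda+3)+c$, so for every $\delta\in(0,1)$
\begin{equation}\label{eq:FdeltaL}
F(\lambda)=\lambda-1+c>0,
\end{equation}
as required.
\end{proof}

\subsection{Theorem \ref{thm:gamma}}

\begin{proof}
We may assume $c_l\ge0$, since replacing a negative $c_l$ by $0$ strengthens
the claim and leaves $\gamma_0$ unchanged. Put $s=2/\sqrt\gamma$. The condition
$\gamma>\gamma_0$ says that
\[
s<1,\qquad s/8<3c_u-1,\qquad s/8<1-3c_l .
\]
For $c\ge0$ and $y>-1$ let $f_c(y)=\phi(1+y+cy^2)-y^2/2$. As $\delta\to0$ we
have $\rho\to0$ and, by \eqref{eq:x}, $\rho(\Lambda+3)=x/2\to s^2/2$. Hence
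$1+\tU^\gamma\to1+s+c_us^2>1$ and $1-\tL^\gamma\to1-s+c_ls^2\in(0,1)$, and
\[
F(1+\tU^\gamma)\to f_{c_u}(s),\qquad F(1-\tL^\gamma)\to f_{c_l}(-s).
\]
Now $f_c(0)=0$ and
\begin{equation}\label{eq:fprime}
f_c'(y)=\frac{y^2\,\bigl[\,3c-1-c(1-2c)y\,\bigr]}{1+y+cy^2},
\qquad\text{where } c(1-2c)\le\frac18 .
\end{equation}

\emph{The upper bound.} For $c=c_u$ and $0\le y\le s$, the bracket is at least
$3c_u-1-s/8>0$. Hence $f_{c_u}(s)>0$.

\emph{The lower bound.} For $c=c_l$ and $-s\le y\le0$, the bracket is at most
$3c_l-1+s/8<0$. Hence $f_{c_l}(-s)>0$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:converse}}

This appendix supports Section \ref{sec:true} only, and Theorems
\ref{thm:rho}--\ref{thm:gamma} do not depend on it. We use the standard method
of planting a solution and bounding the likelihood ratio, followed by Frieze's
device \cite{Frieze} of amplifying a small probability by concentration. A
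block construction also appears in \cite{DJPY}. We quote the Gaussian
concentration inequality \cite[Theorem 5.6]{BLM}: if $\sigma(A)$ is
$1$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:conc}
\Prob(|\sigma-\E\sigma|\ge r)\le2e^{-nr^2/2}\qquad(r>0).
\end{equation}

\begin{proof}
Choose $\mu$ with $\phi(\mu)<2/\gamma$ such that $\lambda$ lies strictly
between $1$ and $\mu$. Put $r=|\sqrt\mu-\sqrt\lambda|/3$, and choose
$\eta\in(0,1)$ with $\eta|\mu-1|<r^2/4$ and $\eta\sqrt\mu<r$. Take $\delta$ so
small that $\rho=\rho_\gamma(\delta)$ satisfies
\[
\rho<\tfrac12,\qquad
2\rho\log2<\min\{r^2/4,\ \phi(1-\eta),\ \phi(1+\eta)\}.
\]
Fix $k$ disjoint blocks of $M=\lfloor N/k\rfloor$ coordinates. Let
$T\subset\Sigma_k$ consist of the $M^k$ vectors with one entry $k^{-1/2}$ in
each block. For large $n$ we have $M\ge1/\delta$, and therefore
$M^k\ge e^{n\phi(\mu)/2}$.

For a unit vector $z$, let $Q_z$ be the law under which the rows of $A$ are
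independent centred Gaussian vectors with covariance $(I+(\mu-1)zz^T)/n$. Its
density with respect to the original law is
\[
W(z,\mu)=\mu^{-n/2}\exp\bigl(\tfrac n2(1-1/\mu)\|Az\|^2\bigr).
\]
Let $Q$ be the average of the $Q_z$ over $z\in T$. Its density is
$\overline W=M^{-k}\sum_{z\in T}W(z,\mu)$.

Fix $z\in T$ and work under $Q_z$. For a nonempty set $J$ of blocks, let $z_J$
be the restriction of $z$ to those blocks, scaled to unit length. Put
$\mu_J=1+(\mu-1)|J|/k$ and $\xi_J=\|Az_J\|^2/\mu_J$, so that
$n\xi_J\sim\chi_n^2$. By \eqref{eq:chi} and a union bound over fewer than $2^k$
sets, the event $\mathcal G$ that $|\xi_J-1|\le\eta$ for all $J$ has
probability tending to one. On $\mathcal G$, convexity of $\phi$ gives
\[
\tfrac2n\log W(z_J,\mu_J)=\phi(\mu_J)+(\mu_J-1)(\xi_J-1)
\le\tfrac{|J|}k\,\phi(\mu)+\tfrac{r^2}4 ,
\]
so $W(z_J,\mu_J)\le M^{|J|}e^{nr^2/8}$.

Condition on the columns in the support of $z$. They determine $\mathcal G$,
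and the other columns keep their original law. At most $M^{k-|J|}$ vectors
$z'\in T$ agree with $z$ exactly on the blocks in $J$. For each of them, the
conditional mean of $W(z',\mu)$ is the marginal density of the shared columns,
which is $W(z_J,\mu_J)$, or $1$ if $J$ is empty. On $\mathcal G$ the
conditional mean of $\overline W$ is thus at most
$2^ke^{nr^2/8}=o(e^{nr^2/4})$. Markov's inequality gives
$Q_z(\overline W\le e^{nr^2/4})\to1$.

Let $\mathcal E$ be the event that some $z'\in T$ has
$\bigl|\|Az'\|-\sqrt\mu\bigr|\le r$. It contains $\mathcal G$. The estimates
above are the same for every $z$, so for large $n$
\[
\Prob(\mathcal E)\ge
e^{-nr^2/4}\,Q\bigl(\mathcal E\cap\{\overline W\le e^{nr^2/4}\}\bigr)
\ge\tfrac12e^{-nr^2/4}>2e^{-nr^2/2}.
\]
If $\lambda>1$, apply \eqref{eq:conc} to $\sigma=\sqrt{1+U}$. The event
$\mathcal E$ must meet $\{|\sigma-\E\sigma|<r\}$, so $\E\sigma>\sqrt\mu-2r$.
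Hence $\sigma>\sqrt\mu-3r=\sqrt\lambda$ except with probability at most
$2e^{-nr^2/2}$. If $\lambda<1$, the same argument with $\sigma=\sqrt{1-L}$
gives $\sigma<\sqrt\mu+3r=\sqrt\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT10} B.~Bah and J.~Tanner, Improved bounds on restricted isometry
constants for Gaussian matrices, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010),
2882--2898.

\bibitem{BT} B.~Bah and J.~Tanner, Bounds of restricted isometry constants in
extreme asymptotics: formulae for Gaussian matrices, \emph{Linear Algebra
Appl.} 441 (2014), 88--109. Statements and numbering refer to arXiv:1207.4883.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin, A simple
proof of the restricted isometry property for random matrices, \emph{Constr.
Approx.} 28 (2008), 253--263.

\bibitem{BCT} J.~D.~Blanchard, C.~Cartis and J.~Tanner, Compressed sensing: how
sharp is the restricted isometry property?, \emph{SIAM Rev.} 53 (2011),
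105--125.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration
Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press,
2013.

\bibitem{CT} E.~J.~Cand\`es and T.~Tao, Decoding by linear programming,
\emph{IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.

\bibitem{DDC} S.~Dallaporta and Y.~De~Castro, Sparse recovery from extreme
eigenvalues deviation inequalities, \emph{ESAIM Probab. Stat.} 23 (2019),
430--463; arXiv:1604.01171.

\bibitem{Dixon} J.~D.~Dixon, Estimating extremal eigenvalues and condition
numbers of matrices, \emph{SIAM J. Numer. Anal.} 20 (1983), 812--814.

\bibitem{DJPY} Z.~Dong, T.~Jiang, T.~Pham and J.~Yao, Extreme principal minors
of Wishart and deformed GOE matrices, arXiv:2608.13154, 2026.

\bibitem{Edelman} A.~Edelman, Eigenvalues and condition numbers of random
matrices, \emph{SIAM J. Matrix Anal. Appl.} 9 (1988), 543--560.

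\bibitem{Frieze} A.~M.~Frieze, On the independence number of random graphs,
\emph{Discrete Math.} 81 (1990), 171--175.

\bibitem{LXG} G.~Li, X.~Xu and Y.~Gu, Lower bound for RIP constants and
concentration of sum of top order statistics, arXiv:1907.06054, 2019.

\bibitem{SST} A.~Sankar, D.~A.~Spielman and S.-H.~Teng, Smoothed analysis of
the condition numbers and growth factors of matrices, \emph{SIAM J. Matrix
Anal. Appl.} 28 (2006), 446--476; arXiv:cs/0310022.

\bibitem{Stojnic} M.~Stojnic, Bounds on restricted isometry constants of random
matrices, arXiv:1306.3779, 2013.

\end{thebibliography}
\end{document}
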